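\documentclass[conference]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}
\title{The Capacity Region of Gaussian Broadcast Interference Networks on Trees to within a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-hop Gaussian networks of single-antenna nodes whose links form a tree, with an independent private message on every link. Any transmitter may broadcast, and any receiver may decode several transmitters under interference. For every such network and all channel gains, an explicit linear program gives the capacity region to within $2N(5+\log(\Delta+1))$ bits per message, where $N$ is the number of nodes and $\Delta$ is the largest degree. No ordering of the receivers, interference regime or outage set is involved. The same program gives the exact capacity region of the linear deterministic tree network, and its worst-case gap to the Gaussian capacity region is shown to be of order exactly $N\log N$. It follows that reversing all links of a tree network changes its capacity region by a number of bits that does not depend on the gains. The Gaussian broadcast interference channel of Liu and Erkip is a five-node special case.
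\end{abstract}

\section{Introduction}
In a heterogeneous cellular network, broadcasting, multiple access and interference occur together. Liu and Erkip \cite{LE12} isolated a small instance, the broadcast interference channel (BIC), in which a macro base station serves two users and one of them also hears a femto base station. They combined the schemes of Marton \cite{Marton} and Han-Kobayashi \cite{HK}, and gave capacity results for ordered macro users under strong or very strong interference. For the Gaussian BIC \cite{LE15}, they obtained exact or approximate characterizations under various conditions in the two regimes where the users are ordered, and inner and outer bounds in the remaining regime. A different interference pattern was treated by Shang and Poor \cite{SP}. These models were proposed as steps toward larger networks, but the orderings and case distinctions multiply quickly as nodes are added.

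The links of the BIC form a path. We show that the absence of cycles is by itself enough to determine the Gaussian capacity region to within a constant. The tree may have any size and shape, the gains are arbitrary, and every link may carry a message. Downlinks, uplinks, interference channels and X networks on trees are all included.

Constant-gap results are known for particular families. These include the two-user interference channel \cite{ETW}, cyclic channels with weak interference \cite{ZY}, and two multiple access cells with one interferer each \cite{PV}. Large cellular networks are understood in regimes where inter-cell interference can be treated as noise \cite{JYCC}. When every link carries a message, the known results include degrees of freedom \cite{CJ}, \cite{YSJG}, and the sum capacity of the two-user X channel to within a constant outside an outage set \cite{NM}. The closest work is that of Bresler, Parekh and Tse \cite{BPT}. They solved two families of trees with one message per transmitter, the many-to-one and one-to-many channels, and observed that the two are reciprocal. Their gap for the first family is of order $N\log N$. We obtain a gap of the same order for all trees and all private messages. To our knowledge, even the generalized degrees of freedom were not known in this generality.

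We borrow from \cite{BPT} the division of the signal scale into layers at the transmit and noise powers, and the use of the deterministic model of \cite{ADT}. In \cite{BPT} it suffices to schedule users layer by layer. On general trees this fails, and our codes mix the layers. We solve a linear algebra problem at each node separately, and glue the solutions along the links by changes of basis. The converse measures how a code occupies the layers through its minimum mean square error (MMSE). It rests on the identity of \cite{GSV}, which has been used before to study the disturbance that a code causes, for example in \cite{BS}.

Section II describes the model. Section III defines a region $\mathcal R$ and gives the outer bound. Section IV shows that $\mathcal R$ is the capacity region of the linear deterministic network. Section V contains the constant-gap theorem, its consequences, and the lower bound on the gap. Section VI concludes.

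\emph{Notation}: Logarithms are to base 2, and $[a]^+=\max\{a,0\}$. For a rate vector $\mathbf R$ and a number $\gamma$, the vector $[\mathbf R-\gamma]^+$ has entries $[R_e-\gamma]^+$.

\section{Channel Model}
A \emph{tree network} is a tree with $N\ge2$ nodes and largest degree $\Delta$, in which each link $e=(r,t)$ joins a receiver $r$ to a transmitter $t$. We write $t\sim r$ for adjacency and $e\ni v$ if node $v$ is an end of $e$. In each channel use,
\[
Y_r=\sum_{t\sim r}g_{rt}X_t+Z_r .
\]
The gains $g_{rt}$ are nonzero real constants known to all nodes. The noises are standard Gaussian and independent over receivers and time. Each input has average power at most one. There is no feedback or cooperation.

\begin{definition}
A code of length $n$ has independent messages $W_e$, one per link, with $W_e$ uniform on a set of size at least $2^{nR_e}$. Transmitter $t$ maps $(W_e)_{e\ni t}$ to a codeword in $\mathbb R^n$, and receiver $r$ estimates $W_{[r]}=(W_e)_{e\ni r}$ from its output. The capacity region $\mathcal C$ is the closure of the set of nonnegative $\mathbf R=(R_e)$ for which the average error probability can be made to vanish as $n\to\infty$.
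\end{definition}

A link that only interferes is a link with $R_e=0$.

Since there are no cycles, there are nonzero numbers $a_v$ with $g_{rt}=a_t/a_r$ on every link. Multiplying $X_t$ by $a_t$ and $Y_r$ by $a_r$, and setting $\lambda_v=\log|a_v|$, we obtain the equivalent form
\begin{equation}
Y_r=\sum_{t\sim r}X_t+2^{\lambda_r}Z_r,\qquad \mathbb E\|X_t\|^2\le n4^{\lambda_t}. \label{model}
\end{equation}
From now on we use this form, and $X_t,Y_r,Z_r$ denote blocks of length $n$.

\begin{definition}
The number $\lambda_v$ is the \emph{level} of node $v$. Let $\ell_0<\dots<\ell_L$ be the distinct levels, so that $L\le N-1$, and define $k_v$ by $\lambda_v=\ell_{k_v}$. For $1\le j\le L$, \emph{layer} $j$ is the interval $[\ell_{j-1},\ell_j]$, and its \emph{width} is $w_j=\ell_j-\ell_{j-1}$.
\end{definition}

Transmitter $t$ can reach the layers $j\le k_t$, and the layers $j>k_r$ lie above the noise of receiver $r$.

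\begin{remark}
A forest is a collection of trees that do not interact. Complex gains can be normalized in the same way, after which one use of a complex network is two uses of a real one. Our results therefore apply to both, with rates and gaps doubled in the complex case.
\end{remark}

\section{Outer Bound for a General Tree Network}
In this section we define the region $\mathcal R$ and show that no code exceeds it by much.

\begin{definition}
\label{defR}
$\mathcal R$ is the set of all $\mathbf R\ge0$ for which there are nonnegative numbers $x_t(j)$, $y_r(j)$, $u_e(j)$, $1\le j\le L$, such that
\begin{align}
R_e&\le \sum_{j}u_e(j),\label{rate}\\
x_t(j)\le w_j\mathbf 1\{j\le k_t\},\quad y_r(j)&\le w_j\mathbf 1\{j>k_r\},\label{box}\\
x_t(j)+y_r(j)&\le w_j+u_e(j),\label{link}\\
\sum_{j>k}\sum_{f\ni t}u_f(j)&\le\sum_{j>k}x_t(j),\label{tx}\\
\sum_{j\le k}\sum_{f\ni r}u_f(j)&\le\sum_{j\le k}y_r(j),\label{rx}
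\end{align}
for all links $e=(r,t)$, all $j$, and all $0\le k\le L$. We write $\mathcal R(w')$ for the region with the same $k_v$ and other widths $w'_j\ge0$.
\end{definition}

This linear program has $O(N^2)$ variables and inequalities. Here $x_t(j)$ is the part of layer $j$ that transmitter $t$ occupies, $y_r(j)$ is the part that is free of interference at receiver $r$, and $u_e(j)$ is the information on $W_e$ that first appears in layer $j$ when the input is read from the top.

\begin{remark}
\label{schedule}
A \emph{schedule} gives each link $e=(r,t)$ a finite union of intervals $I_e\subseteq[\lambda_r,\lambda_t]$, such that $I_e\cap I_f$ has length zero whenever $f\ne e$ and the transmitter of $f$ is adjacent to the receiver of $e$. The lengths of the $I_e$ form a point of $\mathcal R$. To see this, let $u_e(j)$ be the length of $I_e$ within layer $j$, and take $x_t=\sum_{e\ni t}u_e$ and $y_r=\sum_{e\ni r}u_e$. For a single layer, Definition \ref{defR} reduces to the X network bound of \cite{CJ}.
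\end{remark}

\begin{remark}
Schedules do not exhaust $\mathcal R$. Take direct links $(r_i,t_i)$, $0\le i\le3$, and interfering links $(r_0,t_1)$, $(r_2,t_1)$, $(r_3,t_2)$. Place all receivers at level $0$, $t_0$ and $t_3$ at level $h$, and $t_1$ and $t_2$ at level $2h$. A schedule with rate $h$ on each direct link would put users 0 and 3 in layer 1, and hence the conflicting users 1 and 2 both in layer 2. Nevertheless this point lies in $\mathcal R$. Take $x_i=y_i=u_i=(h,0)$ for $i=0,3$, $x_1=y_1=u_1=x_2=u_2=(0,h)$ and $y_2=(h,0)$.
\end{remark}

The next lemma shows that errors in (\ref{tx}) and (\ref{rx}) can be repaired without spreading through the network.

\begin{lemma}
\label{repair}
Fix any widths. Let $x,y,u\ge0$ satisfy (\ref{box}) and (\ref{link}). Suppose that (\ref{tx}) and (\ref{rx}) hold after $\alpha\ge0$ and $\beta\ge0$, respectively, are added to their right-hand sides. Then the rates $[\sum_ju_e(j)-\alpha-\beta]^+$ lie in $\mathcal R$.
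\end{lemma}

\begin{IEEEproof}
For $e=(r,t)$, consider the operation that lowers $u_e(j)$ by $\delta$ and replaces $y_r(j)$ by $[y_r(j)-\delta]^+$. It preserves (\ref{box}). It also preserves (\ref{link}), which is automatic when $y_r(j)=0$. In no instance of (\ref{tx}) or (\ref{rx}) does it increase the left-hand side minus the right-hand side.

For each $t$, use this operation to remove a total of $\alpha$ from the numbers $u_e(j)$, $e\ni t$, taking the highest layers first, or remove everything if less is present. Each left-hand side $A$ of (\ref{tx}) becomes $[A-\alpha]^+$, so (\ref{tx}) holds. Next, for each $r$, remove $\beta$ from the numbers $u_e(j)$, $e\ni r$, taking the lowest layers first and lowering $x_t(j)$ in place of $y_r(j)$. This establishes (\ref{rx}) and preserves the other constraints. Each link loses at most $\alpha+\beta$.
\end{IEEEproof}

\begin{theorem}
\label{outer}
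For every tree network, $\mathbf R\in\mathcal C$ implies $[\mathbf R-1-\frac12\log\Delta]^+\in\mathcal R$.
\end{theorem}

\begin{IEEEproof}
See App. \ref{appouter}. The variables $x,y,u$ are obtained by integrating normalized MMSE functions of the code over the layers. They satisfy (\ref{box}) and (\ref{link}) exactly and the other constraints approximately, and Lemma \ref{repair} then applies.
\end{IEEEproof}

\section{Capacity Region of the Linear Deterministic Tree Network}
Let the widths be nonnegative integers and let $\mathbb F$ be a finite field. Put $E_j=\mathbb F^{w_j}$ and $F_k=E_1\oplus\dots\oplus E_k$, with $F_0=0$.

\begin{definition}
In the \emph{linear deterministic tree network}, transmitter $t$ sends $\mathbf z_t\in F_{k_t}$, and receiver $r$ observes $\sum_{t\sim r}\mathbf z_t$ modulo $F_{k_r}$. Rates are measured in symbols of $\mathbb F$.
\end{definition}

For integer levels this is the model of \cite{ADT}, with link strengths $[\lambda_t-\lambda_r]^+$.

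\begin{theorem}
\label{det}
The capacity region of the linear deterministic tree network is $\mathcal R$.
\end{theorem}

\subsection{Proof of Theorem \ref{det}}
Achievability rests on the following lemma, which will also be used for the Gaussian network.

\begin{lemma}
\label{linear}
Let $w,x,y,u$ be nonnegative integers satisfying (\ref{box})--(\ref{rx}). Over every sufficiently large finite field, one use of the deterministic network delivers $\sum_ju_e(j)$ symbols on every link $e$ without error.
\end{lemma}

\begin{IEEEproof}

\textit{Step 1: We may assume $u_e(j)\le x_t(j)$ for $e\ni t$.}
For $j=1,\dots,L-1$ in turn, and for each link with $\delta=u_e(j)-x_t(j)>0$, move $\delta$ from $u_e(j)$ to $u_e(j+1)$. Constraint (\ref{link}) survives because $y_r(j)\le w_j$, and the left-hand sides of (\ref{rx}) do not increase. In (\ref{tx}) only the case $k=j$ changes. Before the move, its slack equals the slack for $k=j-1$ plus $\sum_{f\ni t}u_f(j)-x_t(j)$, and so is at least $\delta$. At the end, $u_e(L)\le x_t(L)$ by (\ref{tx}).

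\textit{Step 2: Pairs of subspaces.}
The \emph{type} of a subspace $C\subseteq F_L$ is the sequence $\dim(C\cap F_j)-\dim(C\cap F_{j-1})$, $1\le j\le L$. For $e=(r,t)$, an \emph{$e$-pair} is a pair of subspaces $S\subseteq C$ of types $x_t-u_e$ and $x_t$. Let $\mathcal B$ be the group of invertible linear maps of $F_L$ that preserve every $F_k$. This group preserves types. We claim that it acts transitively on the $e$-pairs, which is a form of the classical Bruhat decomposition.

Indeed, in $F_j/F_{j-1}$ the images of $S\cap F_j$, $C\cap F_j$ and $F_j$ are nested and have dimensions $x_t(j)-u_e(j)$, $x_t(j)$ and $w_j$. Choose nested bases of these images, and lift each basis vector to the smallest of the three spaces whose image contains it. Taken over all $j$, the lifts form a basis of $F_L$ in which $S$, $C$ and every $F_k$ are coordinate subspaces. The coordinates involved depend only on the types. The map between two such bases lies in $\mathcal B$ and carries one pair to the other.

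\textit{Step 3: A single transmitter.}
For each $t$, we find $e$-pairs $(S_e,C)$, $e\ni t$, with a common $C$, such that
\begin{equation}
C\to\bigoplus_{e\ni t}C/S_e\quad\text{is onto.}\label{onto}
\end{equation}
Let $C=\bigoplus_jC^j$, where $C^j\subseteq E_j$ has dimension $x_t(j)$. For each $e\ni t$ and $j$, choose $u_e(j)$ linear functionals on $C$ that vanish on $C\cap F_{j-1}$. We require that
\begin{itemize}
\item[(a)] for each $e$ and $j$, their restrictions to $C^j$ are independent;
\item[(b)] all the functionals, over all $e$ and $j$, are independent.
\end{itemize}
Requirement (a) can be met by Step 1. Requirement (b) can be met by choosing greedily from $j=L$ downward. This is because the functionals vanishing on $C\cap F_k$ form a space of dimension $\sum_{j>k}x_t(j)$, and (\ref{tx}) holds. Each requirement is therefore implied by the nonvanishing of a nonzero polynomial, a product of minors, whose degree is bounded independently of the field. Over a large field both can be met at once.

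Let $S_e$ be the common kernel of the functionals of link $e$. On $C\cap F_k$, those with $j>k$ vanish. Those with $j\le k$ form a block triangular matrix and are independent by (a). Hence $S_e$ has type $x_t-u_e$, and (b) gives (\ref{onto}).

\textit{Step 4: A single receiver.}
For each $r$, we find $e$-pairs $(S_e,C_e)$, $e\ni r$, such that
\begin{equation}
\mathbf z_e\in C_e,\ \ \sum_{e\ni r}\mathbf z_e\in F_{k_r}\ \Longrightarrow\ \mathbf z_e\in S_e\ \text{ for all }e\ni r.\label{into}
\end{equation}
Let $J=\bigoplus_jJ^j$, where $J^j\subseteq E_j$ has dimension $w_j-y_r(j)$. By (\ref{box}), $J$ contains $F_{k_r}$. For $e=(r,t)$, constraint (\ref{link}) lets us choose $S_e^j\subseteq J^j$ of dimension $x_t(j)-u_e(j)$. Put $S_e=\bigoplus_jS_e^j$. For each $e\ni r$ and $j$, choose $u_e(j)$ vectors in $F_j$. We require that
\begin{itemize}
\item[(c)] for each $e$ and $j$, their components in $E_j$ are independent modulo $S_e^j$;
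\item[(d)] all the vectors, over all $e$ and $j$, are independent modulo $J$.
\end{itemize}
Requirement (c) can be met since $x_t(j)\le w_j$. Requirement (d) can be met greedily from $j=1$ upward, because the image of $F_k$ modulo $J$ has dimension $\sum_{j\le k}y_r(j)$, and (\ref{rx}) holds. As before, both can be met at once over a large field.

Let $C_e$ be spanned by $S_e$ and the vectors of link $e$. It has type $x_t$ by (c). If $\sum_e\mathbf z_e\in F_{k_r}\subseteq J$, then (d) forces the coefficients of all the chosen vectors to vanish. This proves (\ref{into}).

\textit{Step 5: Gluing.}
Each link now has two $e$-pairs, one from each of its ends. Properties (\ref{onto}) and (\ref{into}) are unchanged when one element of $\mathcal B$ is applied to all the subspaces of a node. Root the tree and proceed away from the root. At each node, apply an element of $\mathcal B$ that makes its pair on the link to its parent equal to the parent's pair. Such an element exists by Step 2. Since the graph is a tree, this makes the two pairs agree on every link.

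Each transmitter now has a space $C_t$ of type $x_t$, and $C_t\subseteq F_{k_t}$ by (\ref{box}). Identify $W_e$ with an element of $C_t/S_e$, a space of dimension $\sum_ju_e(j)$. By (\ref{onto}), transmitter $t$ can send one vector of $C_t$ that lies in the cosets $W_e$ for all $e\ni t$. This is the linear form of Marton's binning. By (\ref{into}), two tuples of inputs that give the same output at $r$ carry the same messages for $r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{det}]
Rational points are dense in the polytope of solutions $(\mathbf R,x,y,u)$. Grouping channel uses clears their denominators. Grouping further replaces $\mathbb F$ by an extension field of any degree. Achievability then follows from Lemma \ref{linear}.

For the converse, let $\Sigma_r=\sum_{t\sim r}X_t$, let superscripts select layers, and measure entropy in symbols of $\mathbb F$. Define
\begin{align*}
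nx_t(j)&=H(X_t^j|X_t^{>j}),\\
nu_e(j)&=I(W_e;X_t^j|X_t^{>j})\,\mathbf 1\{j>k_r\},\\
ny_r(j)&=\big(nw_j-H(\Sigma_r^j|\Sigma_r^{>j},W_{[r]})\big)\mathbf 1\{j>k_r\}.
\end{align*}
Then (\ref{box}) holds. Conditioning on all messages of the other transmitters gives $H(\Sigma_r^j|\Sigma_r^{>j},W_{[r]})\ge H(X_t^j|X_t^{>j},W_e)$, which yields (\ref{link}). Independence of the messages gives $\sum_{e\ni t}I(W_e;X_t^{>k})\le H(X_t^{>k})$, which yields (\ref{tx}). For $k>k_r$, $n$ times the left-hand side of (\ref{rx}) is at most
\[
\sum_{t\sim r}H(W_{(r,t)}|X_t^{>k})\le H(W_{[r]}|\Sigma_r^{>k})\le n\sum_{j\le k}y_r(j)+o(n),
\]
by Fano's inequality. Fano's inequality also gives $\sum_ju_e(j)\ge R_e-o(1)$. Now apply Lemma \ref{repair} and use that $\mathcal R$ is closed.
\end{IEEEproof}

\section{Capacity Region of the Gaussian Tree Network to within a Constant Gap}
We return to (\ref{model}). Let $c=5+\log(\Delta+1)$. The Gaussian network can simulate the deterministic one at a cost of about $c$ bits per layer.

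\begin{lemma}
\label{simulate}
Let the $w'_j$ be nonnegative rationals, each of which is either zero or at most $w_j-c+\frac14$. Then $\mathcal R(w')\subseteq\mathcal C$.
\end{lemma}

\begin{IEEEproof}
See App. \ref{appsim}.
\end{IEEEproof}

\begin{theorem}
\label{main}
For every Gaussian tree network and all gains,
\begin{align*}
\mathbf R\in\mathcal C&\ \Longrightarrow\ [\mathbf R-1-\tfrac12\log\Delta]^+\in\mathcal R,\\
\mathbf R\in\mathcal R&\ \Longrightarrow\ [\mathbf R-2Lc]^+\in\mathcal C.
\end{align*}
The two gaps add up to at most $2N(5+\log(\Delta+1))$ bits per message.
\end{theorem}

\begin{IEEEproof}
The first implication is Theorem \ref{outer}. For the second, set $w'_j=0$ if $w_j\le c$, and otherwise take a rational $w'_j\in[w_j-c,w_j-c+\frac14]$. Then $\delta_j=w_j-w'_j$ lies in $[0,c]$. Given $x,y,u$ for $\mathbf R$, replace $x_t(j)$ by $[x_t(j)-\delta_j]^+$ and $y_r(j)$ by $[y_r(j)-\delta_j]^+$. Constraints (\ref{box}) and (\ref{link}) now hold for the widths $w'$, and (\ref{tx}) and (\ref{rx}) fail by at most $Lc$. Lemma \ref{repair} gives $[\mathbf R-2Lc]^+\in\mathcal R(w')$, and Lemma \ref{simulate} applies. Finally, $L\le N-1$ and $1+\frac12\log\Delta\le2c$.
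\end{IEEEproof}

\begin{remark}
A single cycle can rule out any approximation that is insensitive to the fine structure of the gains. In the two-user X channel with four equal gains, the outputs are statistically equivalent and the sum degrees of freedom equal one. For almost all nearby gains they equal $4/3$ \cite{MOMK}.
\end{remark}

The \emph{reverse} of a network exchanges transmitters and receivers and keeps the gains. Reciprocity was known for the two families in \cite{BPT}, and for deterministic networks restricted to linear codes \cite{RPV}. On trees it holds for the capacity region itself.

\begin{corollary}
\label{recip}
A linear deterministic tree network and its reverse have the same capacity region. If $\mathbf R$ lies in the capacity region of a Gaussian tree network, then $[\mathbf R-2Nc]^+$ lies in that of its reverse.
\end{corollary}

\begin{IEEEproof}
Reversal negates the levels and so reverses the order of the layers. After $x$ and $y$ are exchanged, (\ref{tx}) and (\ref{rx}) trade places. Thus $\mathcal R$ is unchanged, and Theorems \ref{det} and \ref{main} apply.
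\end{IEEEproof}

For the BIC the auxiliary variables can be eliminated. Here transmitter 1 sends at rates $R_1,R_2$ to receivers 1, 2, and transmitter 2 sends at rate $R_3$ to receiver 3 and interferes at receiver 2. The next result does not distinguish among the three regimes of \cite{LE15}. Its constants are those of the general theorem and have not been optimized.

\begin{corollary}
\label{bic}
In the Gaussian BIC, suppose that $\nu_1=\log|g_{11}|$, $\nu_2=\log|g_{21}|$, $\nu_3=\log|g_{32}|$ and $\mu=\log|g_{22}|$ are nonnegative. Then Theorem \ref{main} holds, with gaps of $1.5$ and $53$ bits, for the set of nonnegative triples satisfying
\begin{align*}
R_i&\le\nu_i,\quad i=1,2,3,\\
R_1+R_2&\le\max\{\nu_1,\nu_2\},\\
R_2+R_3&\le\max\{\nu_2,\mu\}+[\nu_3-\mu]^+,\\
R_1+R_2+R_3&\le\max\{\nu_2,\nu_1+\mu\}+[\nu_3-\mu]^+.
\end{align*}
\end{corollary}

\begin{IEEEproof}
See App. \ref{appbic}.
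\end{IEEEproof}

The gap in Theorem \ref{main} is $O(N\log N)$. No coding scheme can bring it to a smaller order on all trees.

\begin{theorem}
\label{lower}
For every integer $d\ge2$, there are a Gaussian tree network with $N=4d+2$ nodes and a point $\mathbf R\in\mathcal R$ such that
\[
[\mathbf R-\gamma]^+\in\mathcal C\ \Longrightarrow\ \gamma\ge\frac d6\log d-1 .
\]
\end{theorem}

\begin{IEEEproof}
See App. \ref{applower}. The network forces $d$ interferers to share $d$ separated layers at one receiver. Their sum then spreads by about $\frac12\log d$ bits above each of these layers.
\end{IEEEproof}

\begin{remark}
Raising every $|g_{rt}|$ to a power $\theta>0$ multiplies $\mathcal R$ by $\theta$. Hence $\mathcal R$ is also the generalized degrees of freedom region for the exponents $\log|g_{rt}|$. Any closed region that scales in this way and stays at bounded Hausdorff distance from $\mathcal C$ must equal $\mathcal R$, so Theorem \ref{lower} applies to every approximation of this kind.
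\end{remark}

\section{Conclusion}
For single-hop, single-antenna tree networks with private messages, one linear program of quadratic size gives the deterministic capacity region exactly, and the Gaussian capacity region to within a gap that does not depend on the gains. In the worst case this gap is of order $N\log N$. The program is symmetric in transmitters and receivers, which yields reciprocity. The exact Gaussian capacity region is not determined here, and we leave open which graphs with cycles admit a similar theorem for all gains.

\appendices
\section{Proof of Theorem \ref{outer}}
\label{appouter}
Let $V\in\mathbb R^n$ and $W$ be random variables with finitely many values. Write $V^{[\ell]}=V+2^\ell Z$, where $Z$ is an independent standard Gaussian vector, and define
\[
\phi_{V|W}(\ell)=\frac{1}{n4^\ell}\,\mathbb E\big\|V-\mathbb E[V|V^{[\ell]},W]\big\|^2 .
\]
We omit $W$ when it is constant. The I-MMSE identity \cite{GSV} states that the derivative of $I(V;\sqrt\rho V+Z)$ in $\rho$, in nats, is $\frac12\mathbb E\|V-\mathbb E[V|\sqrt\rho V+Z]\|^2$. Applied for each value of $W$ with $\rho=4^{-\ell}$, it gives, in bits,
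\begin{align}
\tfrac1nI(V;V^{[\ell]}|W)&=\int_\ell^\infty\phi_{V|W},\label{immse}\\
\tfrac1nI(W;V^{[\ell]})&=\int_\ell^\infty(\phi_V-\phi_{V|W}).\label{immse2}
\end{align}
In particular, the power constraint gives $\int_{\lambda_t}^\infty\phi_{X_t}\le\frac12$.

\begin{lemma}
\label{mmse}
We have $0\le\phi_{V|W}\le\phi_V\le1$. If the pairs $(V_i,W_i)$, $1\le i\le d$, are independent and $\Sigma=\sum_iV_i$, then
\begin{align}
\phi_{\Sigma|W_1,\dots,W_d}(\ell)&\ge\phi_{V_i|W_i}(\ell)\quad\text{for each }i,\label{max}\\
\phi_\Sigma(\ell+\tfrac12\log d)&\ge\frac1d\sum_i\phi_{V_i}(\ell).\label{shift}
\end{align}
\end{lemma}

\begin{IEEEproof}
The estimate $V^{[\ell]}$ shows that $\phi_V\le1$. The other claims hold because side information cannot increase the MMSE. For (\ref{max}), reveal all summands except $V_i$. For (\ref{shift}), argue as in \cite{VG}: realize $\Sigma^{[\ell+\frac12\log d]}$ as $\sum_iV_i^{[\ell]}$ with independent noises, and reveal every $V_i^{[\ell]}$. The MMSE of $\Sigma$ is then the sum of those of the $V_i$.
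\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{outer}]
Fix $\epsilon>0$. By Fano's inequality there is a code with $I(W_e;Y_r)\ge n(R_e-\epsilon)$ for every $e=(r,t)$, and $H(W_{[r]}|Y_r)\le n\epsilon$ for every $r$. Put $\Sigma_r=\sum_{t\sim r}X_t$, so that $Y_r=\Sigma_r^{[\lambda_r]}$. With $\int_j$ denoting integration over layer $j$, define
\begin{align*}
x_t(j)&=\textstyle\int_j\phi_{X_t},&&j\le k_t,\\
y_r(j)&=\textstyle\int_j(1-\phi_{\Sigma_r|W_{[r]}}),&&j>k_r,\\
u_e(j)&=\textstyle\int_j(\phi_{X_t}-\phi_{X_t|W_e}),&&k_r<j\le k_t,
\end{align*}
and let these variables be zero for all other $j$. They are nonnegative and satisfy (\ref{box}). Constraint (\ref{link}) follows from (\ref{max}) when $k_r<j\le k_t$, and from (\ref{box}) otherwise.

Let $f_e(\ell)=\frac1nI(W_e;X_t^{[\ell]})$. The output $Y_r$ is $X_t^{[\lambda_r]}$ plus an independent vector, so $f_e(\lambda_r)\ge R_e-\epsilon$. Also $f_e(\lambda_t)\le\frac12$. By (\ref{immse2}),
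\[
\sum_ju_e(j)\ge f_e(\lambda_r)-f_e(\lambda_t)\ge R_e-\epsilon-\tfrac12 .
\]

\textit{At transmitter $t$}: The messages are independent, so
\[
\sum_{j>k}\sum_{e\ni t}u_e(j)\le\sum_{e\ni t}f_e(\ell_k)\le\tfrac1nI(X_t;X_t^{[\ell_k]}).
\]
By (\ref{immse}), this is at most $\sum_{j>k}x_t(j)+\frac12$.

\textit{At receiver $r$}: Constraint (\ref{rx}) is trivial for $k\le k_r$. For $k>k_r$, let $d$ be the degree of $r$ and let $\ell^*=\ell_k+\frac12\log d$. Take independent noises in the $X_t^{[\ell_k]}$, so that their sum is $\Sigma_r^{[\ell^*]}$. Then
\begin{align*}
\sum_{j\le k}\sum_{e\ni r}u_e(j)&\le\sum_{e\ni r}\big(f_e(\lambda_r)-f_e(\ell_k)\big)\\
&\le\frac1n\sum_{t\sim r}H(W_{(r,t)}|X_t^{[\ell_k]})\\
&\overset{(a)}{\le}\frac1nH(W_{[r]}|\Sigma_r^{[\ell^*]})\\
&\overset{(b)}{\le}\epsilon+\int_{\lambda_r}^{\ell^*}(\phi_{\Sigma_r}-\phi_{\Sigma_r|W_{[r]}})\\
&\le\sum_{j\le k}y_r(j)+\tfrac12\log\Delta+\epsilon .
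\end{align*}
Step $(a)$ uses the independence of the transmitters and data processing. Step $(b)$ uses $H(W_{[r]}|Y_r)\le n\epsilon$, and (\ref{immse2}) at $\lambda_r$ and at $\ell^*$.

Apply Lemma \ref{repair} with $\alpha=\frac12$ and $\beta=\frac12\log\Delta+\epsilon$, and let $\epsilon\to0$.
\end{IEEEproof}

\section{Proof of Lemma \ref{simulate}}
\label{appsim}
Each receiver decodes sums of codewords layer by layer, as in \cite{BPT}, \cite{NG}. We use nested coset codes in the manner of \cite{PP}, so that all layers share one field.

Since $w'$ is rational and $\mathcal C$ is closed, it suffices to treat a rational solution $(\mathbf R,x,y,u)$. Let $M$ be a common denominator of this solution and of $w'$. Put
\[
Q_j=1+\lfloor(2^{w_j}-1)/\Delta\rfloor .
\]
Then $(\Delta+1)Q_j>2^{w_j}$, and for every $k$,
\begin{equation}
\sum_{j\le k}2^{\ell_{j-1}}\Delta(Q_j-1)\le\sum_{j\le k}(2^{\ell_j}-2^{\ell_{j-1}})<2^{\ell_k}.\label{tele}
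\end{equation}
Fix a prime $p$, larger than every $\Delta Q_j$, for which Lemma \ref{linear} applies to $M(w',x,y,u)$ over $\mathbb F_p$. Run $K=\lfloor n/(M\log p)\rfloor$ copies of that code. As $n\to\infty$, the resulting rates are at least $R_e-o(1)$ bits per channel use. Transmitter $t$ then holds vectors $\mathbf z_{t,j}\in\mathbb F_p^{m_j}$, where $m_j=KMw'_j$, and these vanish for $j>k_t$. It remains to deliver $\sum_{t\sim r}\mathbf z_{t,j}$ to each receiver $r$ for all $j>k_r$.

\textit{Codebook generation}: Let $s=\lceil4.5n/\log p\rceil$. For each $j$ with $w'_j>0$, draw matrices $\mathsf G_j\in\mathbb F_p^{m_j\times n}$ and $\mathsf H_j\in\mathbb F_p^{s\times n}$. For each $t$ with $j\le k_t$, also draw vectors $\mathbf b_{t,j}\in\mathbb F_p^{m_j}$ and $\mathbf b'_{t,j}\in\mathbb F_p^s$. All are uniform, independent and known to every node.

\textit{Encoding}: For these $t$ and $j$, the transmitter looks for $A_{t,j}\in\{0,\dots,Q_j-1\}^n$ such that, modulo $p$,
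\[
\mathsf G_jA_{t,j}=\mathbf z_{t,j}+\mathbf b_{t,j},\qquad\mathsf H_jA_{t,j}=\mathbf b'_{t,j}.
\]
If the search fails, and for all other $j$, it sets $A_{t,j}=0$. It sends $X_t=\sum_j2^{\ell_{j-1}}A_{t,j}$, which meets the power constraint by (\ref{tele}).

\textit{Error events}: We exclude three events, each of vanishing probability.

The first is that a search fails. Given the messages, distinct candidates succeed pairwise independently, each with probability $p^{-m_j-s}$. Since $w'_j<\log Q_j-4.75$, Chebyshev's inequality bounds the failure probability by $p^{m_j+s}Q_j^{-n}\le p2^{-n/4}$.

The second is that $\mathsf H_j\mathbf d=0$ for some $\mathbf d\in\mathbb Z^n$ that is nonzero modulo $p$ and has $\|\mathbf d\|_1\le3n$. The unit cubes centered at such points are disjoint and lie in the ball $\|\cdot\|_1\le3.5n$, whose volume is $(7n)^n/n!\le20^n$. For each $j$, the probability is thus at most $20^n2^{-4.5n}$, which tends to zero.

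The third is that $\|Z_r\|_1>n$ for some $r$. Its probability vanishes because a standard Gaussian has mean absolute value $\sqrt{2/\pi}<1$.

\textit{Decoding}: Suppose that none of these events occurs. Receiver $r$ recovers the integer vectors $B_j=\sum_{t\sim r}A_{t,j}$ for $j=L,\dots,k_r+1$, skipping the layers with $w'_j=0$. After subtracting the higher layers and dividing by $2^{\ell_{j-1}}$, it holds
\[
\tilde Y=B_j+\Theta+\sigma Z_r,
\]
where $\sigma\le1$, and $\Theta\in[0,1)^n$ by (\ref{tele}). Hence $B_j\in\{0,\dots,p-1\}^n$ satisfies $\|\tilde Y-\frac12\mathbf 1-B_j\|_1\le3n/2$. Moreover $\mathsf H_jB_j$ is a known sum of vectors $\mathbf b'_{t,j}$. Two distinct vectors with these properties would produce the second event, so $B_j$ is determined. Subtracting the known vectors $\mathbf b_{t,j}$ from $\mathsf G_jB_j$ leaves $\sum_{t\sim r}\mathbf z_{t,j}$.

The error probability averaged over the codebooks vanishes, so it also vanishes along some sequence of fixed codebooks. \hfill\IEEEQED

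\section{Proof of Corollary \ref{bic}}
\label{appbic}
Here $\Delta=2$ and $L\le4$, which gives the two constants. We show that the stated region is the part of $\mathcal R$ with rate zero on the cross link. Place receiver 2 at level $0$. Transmitters 1, 2 are then at $\nu_2$, $\mu$, and receivers 1, 3 are at $\nu_2-\nu_1$, $\mu-\nu_3$. Index the three message links by their receivers. Write $u_i[a,b]$ and $x_i[a,b]$ for sums over the layers contained in $[a,b]$. Let $a_0=[\nu_2-\nu_1]^+$ and $\tau=[\nu_3-\mu]^+$.

\textit{Necessity}: By (\ref{box}), (\ref{tx}) and (\ref{rx}), each $u_e$ vanishes outside $[\lambda_r,\lambda_t]$. The first two lines then follow from (\ref{tx}). Let $a\in\{a_0,\nu_2\}$. Constraint (\ref{rx}) at receiver 2, combined with (\ref{link}) on the cross link, gives $u_2[0,a]+x_2[0,a]\le a$. Constraint (\ref{tx}) at transmitter 2 gives $R_3\le\tau+x_2[0,a]+[\mu-a]^+$. Therefore
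\[
u_2[0,a]+R_3\le\max\{a,\mu\}+\tau .
\]
The choice $a=\nu_2$ gives the third line. For the fourth, take $a=a_0$ and add $R_1+u_2[a_0,\nu_2]\le\nu_1$, which follows from (\ref{tx}) at transmitter 1.

\textit{Sufficiency}: We give a schedule, ignoring sets of length zero. Let $\kappa=[R_3-\tau]^+$, which is at most $\min\{\mu,\nu_3\}$, and let $I_3=[-\tau,0]\cup[\mu-\kappa,\mu]$. The length of $[0,a]\setminus I_3$ is
\[
b(a)=\min\{a,\ \max\{a,\mu\}-\kappa\}.
\]
The stated inequalities give $R_2\le b(\nu_2)$ and $R_1+R_2\le\nu_1+b(a_0)$. Let $I_2$ be the lowest part of $[0,\nu_2]\setminus I_3$ of length $R_2$, and let $I_1=[\nu_2-\nu_1,\nu_2]\setminus I_2$. Then $I_1$ has length $\nu_1-[R_2-b(a_0)]^+\ge R_1$, and Remark \ref{schedule} applies. \hfill\IEEEQED

\section{Proof of Theorem \ref{lower}}
\label{applower}
Let $s=\frac12\log d$, $K=2d+3$, $h=Ks$ and $T=2dh$. Take transmitters $t_0,\dots,t_d$ at level $T$ and receivers $r_0,\dots,r_d$ at level $0$. Join $t_i$ to $r_i$ for all $i$, and join $t_1,\dots,t_d$ to $r_0$. For $1\le i\le d$, add a transmitter $t'_i$ at level $2ih$ and a receiver $r'_i$ at level $(2i-1)h$, and join $r'_i$ to both $t'_i$ and $t_1$. The result is a tree with $4d+2$ nodes.

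Let $O=\bigcup_{i=1}^d[(2i-2)h,(2i-1)h]$, so that $O$ and $O+h$ tile $[0,T]$. Schedule the links $(r_i,t_i)$, $i\ge1$, on $O$, the link $(r_0,t_0)$ on $O+h$, and each link $(r'_i,t'_i)$ on $[(2i-1)h,2ih]$. By Remark \ref{schedule}, $\mathcal R$ contains the point $\mathbf R$ with rate $dh$ on each $(r_i,t_i)$, rate $h$ on each $(r'_i,t'_i)$, and rate zero elsewhere.

Suppose that $[\mathbf R-\gamma]^+\in\mathcal C$, and put $\eta=\gamma+1$. By Fano's inequality, some code has $\frac1nI(X_t;Y_r)\ge R_e-\gamma-\frac12$ on every scheduled link $e=(r,t)$. Let $V$ be the sum of the other inputs heard at $r$. By (\ref{immse2}),
\[
\tfrac1nI(X_t;Y_r)=\int_{\lambda_r}^{\lambda_t}(\phi_{X_t+V}-\phi_V)+\tfrac1nI\big(X_t;(X_t+V)^{[\lambda_t]}\big),
\]
and the last term is at most $\frac12$. Also, by (\ref{immse}), $\frac1nI(X_t;Y_r)\le\int_{\lambda_r}^{\lambda_t}\phi_{X_t}+\frac12$. Hence
\[
\int_{\lambda_r}^{\lambda_t}\phi_V\le\lambda_t-\lambda_r-R_e+\eta,\qquad\int_{\lambda_r}^{\lambda_t}\phi_{X_t}\ge R_e-\eta .
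\]
Write $\phi_i=\phi_{X_{t_i}}$ for $1\le i\le d$, and $\psi=\phi_{X_{t_1}+\dots+X_{t_d}}$. At the receivers $r_0$, $r_i$ and $r'_1,\dots,r'_d$ respectively, these bounds give
\[
\int_0^T\psi\le dh+\eta,\quad\int_0^T\phi_i\ge dh-\eta,\quad\int_{O+h}\phi_1\le d\eta .
\]
By (\ref{max}), each $\psi-\phi_i$ is nonnegative, and its integral over $[0,T]$ is at most $2\eta$. Therefore
\begin{align}
\int_O\psi-\int_{O+h}\psi&\ge\int_0^T\phi_1-2\int_{O+h}\phi_1-2\eta\notag\\
&\ge dh-K\eta.\label{osc}
\end{align}

On the other hand, let $\xi=\psi-\frac1d\sum_i\phi_i$. Then $\xi\ge0$ and $\int_0^T\xi\le2\eta$. By (\ref{shift}), $\psi(\ell)-\psi(\ell+s)\le\xi(\ell)$. Since $h=Ks$, and $O+ms\subseteq[0,T]$ for $0\le m<K$, telescoping gives
\[
\int_O\psi-\int_{O+h}\psi\le\sum_{m=0}^{K-1}\int_{O+ms}\xi\le2K\eta .
\]
Together with (\ref{osc}), this yields $dKs\le3K\eta$, that is, $\gamma+1\ge\frac d6\log d$. \hfill\IEEEQED

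\begin{thebibliography}{99}

\bibitem{LE12}
Y. Liu and E. Erkip, ``On a class of discrete memoryless broadcast interference channels,'' in \textit{Proc. IEEE ISIT}, 2012, arXiv:1206.4498.

\bibitem{Marton}
K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.

\bibitem{HK}
T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 27, no. 1, 1981.

\bibitem{LE15}
Y. Liu and E. Erkip, ``Capacity and rate regions of a class of broadcast interference channels,'' arXiv:1508.00169, 2015.

\bibitem{SP}
X. Shang and H. V. Poor, ``On the capacity of type I broadcast-Z-interference channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.

\bibitem{ETW}
R. Etkin, D. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 12, 2008.

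\bibitem{ZY}
L. Zhou and W. Yu, ``On the capacity of the $K$-user cyclic Gaussian interference channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.

\bibitem{PV}
Y. Pang and M. K. Varanasi, ``A unified theory of multiple-access and interference channels via approximate capacity regions for the MAC-IC-MAC,'' arXiv:1604.02234, 2016.

\bibitem{JYCC}
H. Joudeh, X. Yi, B. Clerckx, and G. Caire, ``On the optimality of treating inter-cell interference as noise: Downlink cellular networks and uplink-downlink duality,'' arXiv:1909.12275, 2019.

\bibitem{CJ}
V. R. Cadambe and S. A. Jafar, ``Degrees of freedom of wireless X networks,'' arXiv:0711.2824, 2007.

\bibitem{YSJG}
X. Yi, H. Sun, S. A. Jafar, and D. Gesbert, ``TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.

\bibitem{NM}
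U. Niesen and M. A. Maddah-Ali, ``Interference alignment: From degrees-of-freedom to constant-gap capacity approximations,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 8, 2013.

\bibitem{BPT}
G. Bresler, A. Parekh, and D. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.

\bibitem{ADT}
A. S. Avestimehr, S. N. Diggavi, and D. Tse, ``Wireless network information flow: A deterministic approach,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.

\bibitem{GSV}
D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.

\bibitem{BS}
R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.

\bibitem{MOMK}
A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.

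\bibitem{RPV}
A. Raja, V. M. Prabhakaran, and P. Viswanath, ``Reciprocity in linear deterministic networks under linear coding,'' in \textit{Proc. IEEE ITW}, 2009.

\bibitem{VG}
S. Verd\'u and D. Guo, ``A simple proof of the entropy-power inequality,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.

\bibitem{NG}
B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.

\bibitem{PP}
A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' in \textit{Proc. IEEE ISIT}, 2013.

\end{thebibliography}
\end{document}
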